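# Three Signal Values but Not Four: Decomposable Truth Serums for All Priors of the BTS Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian Truth Serum (BTS) asks each agent, in a single round, for her signal and for her posterior about a peer's signal. It is *decomposable* if these two reports are scored separately. We ask when a decomposable mechanism with a fixed number of agents can be strictly incentive compatible for every common prior under which signals are conditionally i.i.d., fully mixed and stochastically relevant. This is possible if and only if the signal takes at most three values. For three values we give a mechanism for four or more agents, whose payments are unbounded as predicted probabilities approach zero. For $K\ge4$ values no finite population suffices, even with unbounded or discontinuous payments. More precisely, if all likelihoods are at least a fixed $\theta\in(0,1/K)$ and the posteriors of different signals have squared distance at least $\epsilon$, then $\Theta(\log(1/\epsilon))$ agents are necessary and sufficient.

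## Introduction

Ratings, survey answers and sensor readings often cannot be checked, so the reward for one report has to be computed from the others. The Bayesian Truth Serum (Prelec 2004) does this without knowing the agents' common prior. Each agent submits an information report, which names her signal, and a prediction report, which gives her posterior about the signal of a peer.

The simplest such mechanisms are decomposable: the score for each of an agent's reports ignores her other report. An agent then has a reason to reveal her signal even if her own prediction is careless or missing. The Robust BTS (RBTS) of (Witkowski and Parkes 2012) is decomposable and handles binary signals. Its decomposable extensions to more values (Radanovic and Faltings 2013; Witkowski 2014) need extra conditions on the beliefs.

The divergence-based BTS (Radanovic and Faltings 2014) removes those conditions by giving up decomposability. It penalizes two agents who report the same signal but different predictions. The design is motivated by an impossibility theorem for decomposable schemes (Radanovic and Faltings 2013, Theorem 2). However, that theorem lets agents update their beliefs arbitrarily, whereas agents in the BTS setting apply Bayes' rule to conditionally independent signals. RBTS shows that the difference matters. We therefore ask whether the two reports have to be coupled *in the BTS setting itself*.

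**Contributions.** The answer depends on the number $K$ of signal values. All our results concern one-round mechanisms in which the honest prediction is the posterior about a peer's signal, and priors that are fully mixed and stochastically relevant.

- For $K=3$, coupling is unnecessary. One decomposable mechanism for $n\ge4$ agents is strictly incentive compatible for all priors (Theorem 1). As in the multi-valued RBTS, its payments are not uniformly bounded.
- For $K\ge4$, coupling is necessary for every fixed population size. When likelihoods are bounded below and posteriors are $\epsilon$-separated, decomposable mechanisms need $\Theta(\log(1/\epsilon))$ agents (Theorem 2 and Proposition 1). The divergence-based BTS needs two.
- The impossibility extends to integer-valued and real-valued signals (Corollary 2).

## Related Work

Peer prediction (Miller, Resnick, and Zeckhauser 2005) uses no prediction reports, but the center must know the prior. The original BTS does not use the prior, but the population size it needs depends on the prior.

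The multi-valued RBTS (Radanovic and Faltings 2013) is the closest earlier mechanism. It requires each signal value to be predicted most strongly by the agents who observed it. Our ternary mechanism adds a correction term that removes this requirement. The term reads ratios of joint probabilities off two agents' predictions, an idea used for aggregation in (Prelec, Seung, and McCoy 2017).

(Kong and Schoenebeck 2018) independently found the consistency penalty of the divergence-based BTS and used it for equilibrium selection. Their mechanisms are not decomposable.

The minimum truth serum (Riley 2014) makes predictions optional. Choice-matching (Cvitanić et al. 2019) scores an answer through the predictions of others who gave that answer. It pays only when every answer occurs among the peers, and it elicits predictions *conditional on that event*, which places it outside our setting. Our upper bound uses the same proxy idea, and our lower bound shows that with ordinary posteriors it cannot work for all priors.

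(Zhang and Chen 2014; Schoenebeck and Yu 2020) handle many signal values with three agents by adding a second round, in which one agent sees another's report.

Our lower bound starts from the familiar fact that an expected payment computed from finitely many samples is a polynomial. This fact also underlies lower bounds for multi-task mechanisms (Zheng, Yu, and Chen 2021; Aznag et al. 2026). Here the coefficients of the polynomial may depend arbitrarily on the reported predictions, so a different argument is needed.

## The Setting

We use the Bayesian model of (Prelec 2004; Radanovic and Faltings 2014).

- There are $n\ge2$ risk-neutral agents with signals $S_i\in\Sigma=\{1,\dots,K\}$, where $K\ge2$.
- Given the state, the signals are independent and identically distributed. We identify the state with its vector of likelihoods $T=(T_a)_{a\in\Sigma}$. A *prior* is a distribution of $T$. It is common to the agents and unknown to the center.
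- Priors are *fully mixed*: all $T_a>0$ almost surely. A prior is *$\theta$-mixed* if all $T_a\ge\theta$ almost surely.
- Put $P_{ab}=E[T_aT_b]$. An agent who observes $a$ has the posterior $q_a(b)=P_{ab}/\sum_cP_{ac}$ about a peer's signal.
- Priors are *stochastically relevant*: the *gap* $\min_{a\ne b}\|q_a-q_b\|_2^2$ is positive.
- Each agent $i$ submits an information report $x_i\in\Sigma$ and a prediction report $\mathbf y_i$, which is a distribution on $\Sigma$. Reports are simultaneous, and the honest report is $(S_i,q_{S_i})$.

A mechanism is *strictly incentive compatible* for a prior if, for every agent and signal, the honest report is the unique best response to honest peers.

Equality in the Cauchy–Schwarz inequality for $T_a$ and $T_b$ would give $q_a=q_b$. Hence

$$P_{ab}^2<P_{aa}P_{bb}\qquad(a\ne b).\tag{1}$$

## Background

Let $e_a$ be the $a$-th unit vector. The quadratic scoring rule $R(\mathbf y,a)=2-\|\mathbf y-e_a\|_2^2$ takes values in $[0,2]$. An agent with belief $q$ who reports $\mathbf y$ loses $\|\mathbf y-q\|_2^2$ in expectation (Gneiting and Raftery 2007).

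A decomposable mechanism pays agent $i$ the sum of a real-valued *information score* $f(x_i;(x_j,\mathbf y_j)_{j\ne i})$ and a *prediction score* that does not depend on $x_i$. Randomized scores are replaced by their expectations. The prediction score $R(\mathbf y_i,x_j)$ always elicits the posterior, so only $f$ is at issue.

With honest peers, the expected information score for reporting $x$ in state $T$ is

$$G_x(T)=\sum_{(a_j)_{j\ne i}}\Big(\prod_{j\ne i}T_{a_j}\Big)\,f\big(x;(a_j,q_{a_j})_{j\ne i}\big).\tag{2}$$

An agent who observes $s$ expects $E[T_sG_x]/E[T_s]$. Thus $f$ strictly elicits her signal exactly when

$$E[T_s(G_s-G_x)]>0\qquad\text{for all }s\ne x.\tag{3}$$

The multi-valued RBTS uses $f=\mathbb 1_{x_i=x_j}/\mathbf y_j(x_j)$, for which (3) reads $q_s(x)<q_x(x)$. When $K=2$ this is equivalent to (1), so two agents suffice. When $K=3$ it can fail. With two equally likely states $(0.8,0.15,0.05)$ and $(0.2,0.4,0.4)$, an agent who observes 3 expects $1$ from honesty and about $1.12$ from reporting 2.

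## A Decomposable Truth Serum for Three Signal Values

For $\{a,b,c\}=\Sigma$, define

$$d_a=\frac{P_{aa}P_{bc}}{P_{ab}P_{ac}}=\frac{q_a(a)\,q_b(c)}{q_a(c)\,q_b(a)}.\tag{4}$$

The center can compute $d_a$ from the predictions of one agent who reported $a$ and one who did not. Call the value $a$ *low* if $d_a\le1$. By (1), $d_ad_b=P_{aa}P_{bb}/P_{ab}^2>1$, so at most one value is low.

**Ternary BTS.** The mechanism has the following steps.

1. Every agent submits her two reports. Agent $i$ is assigned three distinct peers $j,k,l$. If one of their predictions has a zero entry, she receives only $R(\mathbf y_i,x_j)$. Otherwise put $x=x_j$ and continue.
2. For each peer $p\in\{k,l\}$ with $x_p\ne x$, the center applies (4) to $\mathbf y_p$ and $\mathbf y_j$ to decide whether $x_p$ is low. For $p\in\{k,l\}$ and each value $r\ne x$, it sets
$$w_r(p)=\begin{cases}0&\text{if }x_p=r\text{ and }x_p\text{ is not low},\\ -\mathbf y_p(x)/\mathbf y_p(x_p)&\text{if }x_p\notin\{x,r\}\text{ and }x_p\text{ is low},\\ 1&\text{otherwise.}\end{cases}$$
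3. If $x_k=x_l=x$, it sets $B=0$. Otherwise it computes $d_x$ from the predictions of $j$ and of the first of $k,l$ who did not report $x$, and sets
$$B=\max(d_x-1,0)\sum_{r\ne x}\mathbf y_j(r)\big(1-w_r(k)w_r(l)\big).$$
4. Agent $i$ receives
$$\underbrace{\mathbb 1_{x_i=x_j}\frac{1+B}{\mathbf y_j(x_j)}}_{\text{information score}}+\underbrace{R(\mathbf y_i,x_j)}_{\text{prediction score}}.$$

When all three peers agree, the center cannot compute $d_x$. But then all weights equal 1, so the formula in step 3 gives $B=0$ whatever $d_x$ is. In the example above, the correction raises the honest score to about $1.16$ and leaves the score for reporting 2 unchanged.

**Theorem 1.** *Let $K=3$ and $n\ge4$. The ternary BTS is decomposable, and it is strictly incentive compatible for every fully mixed, stochastically relevant prior.*

*Proof.* Decomposability is clear, so we verify (3). For $\{a,b,c\}=\Sigma$, put $\rho_a=\sqrt{P_{ab}P_{ac}/P_{bc}}$ and $t_a=T_a/\rho_a$. Then

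$$E[t_a^2]=d_a,\qquad E[t_at_b]=1\quad(a\ne b).$$

Given $T$ and $x_j=x$, the weights $w_r(k)$ and $w_r(l)$ are independent with a common mean $U_{xr}$. Writing the 1 in $1+B$ as $\sum_rq_x(r)$, we obtain

$$G_x=\sum_{r\in\Sigma}\rho_r\,t_xH_{xr},\qquad 
H_{xr}=\begin{cases}1&\text{if }x=r,\\ 1/d_x&\text{if }x\ne r\text{ is low},\\ 1-(1-1/d_x)U_{xr}^2&\text{otherwise.}\end{cases}$$

Fix $r$ and let $V(s,x)=E[t_st_xH_{xr}]$. It suffices to show that $V(s,s)\ge V(s,x)$ for all $x\ne s$, with strict inequality when $s=r$. Summing over $r$ with weights $\rho_r$ then gives (3).

*Case 1: $r$ is low.* For $x\ne r$ all weights equal 1, so $H_{xr}=1/d_x<1$. Hence $V(r,r)=d_r>1/d_x=V(r,x)$. For $s\ne r$ we have $V(s,s)=1$, and every misreport yields at most 1.

*Case 2: no value is low.* For $x\ne r$ we have $U_{xr}=1-T_r\in[0,1]$, so $1/d_x\le H_{xr}\le1$. Honesty therefore yields at least 1 and every misreport at most 1. Moreover, $V(r,r)=d_r>1$.

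*Case 3: a value $b\ne r$ is low.* Let $c$ be the third value. Falsely reporting $b$ yields $1/d_b\ge1$, and every other misreport yields at most 1. We have $V(b,b)=1$ and $V(r,r)=d_r>1/d_b$, which settles $s=b$ and $s=r$.

For $s=c$, we have $U_{cr}=T_c-(P_{bc}/P_{bb})T_b$, so

$$E[U_{cr}^2]=P_{cc}-P_{bc}^2/P_{bb}=\rho_c^2(d_c-1/d_b).$$

Since $t_c^2\le1/\rho_c^2$, it follows that

$$V(c,c)\ge d_c-E[t_c^2U_{cr}^2]\ge 1/d_b.\qquad\square$$

If the prior is known to be $\theta$-mixed, step 1 can test for entries below $\theta$ instead of zero entries. The payments are then bounded, and adding a constant makes them nonnegative.

## Four or More Signal Values

A large population compensates for a small gap. The following mechanism is a simple variant of the proxy scoring in (Riley 2014; Cvitanić et al. 2019).

**Proxy BTS.** Agent $i$ is assigned a peer $j$ and receives the prediction score $R(\mathbf y_i,x_j)$. Her information score is $R(\mathbf y_k,x_j)$, where $k\notin\{i,j\}$ is the first agent with $x_k=x_i$. It is 0 if there is no such agent.

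**Proposition 1.** *Let $0<\epsilon<1$ and $n\ge2+\theta^{-1}\ln(2/\epsilon)$. The proxy BTS is strictly incentive compatible for all $\theta$-mixed priors with gap at least $\epsilon$.*

*Proof.* If a proxy $k$ always existed, every misreport would cost at least $\epsilon$. The possibility that none exists lowers the honest score by at most $2(1-\theta)^{n-2}<\epsilon$, and it does not raise the score of any misreport. $\square$

No decomposable mechanism improves on this logarithmic growth.

**Theorem 2.** *Let $K\ge4$ and $0<\theta<1/K$. There are $c,\epsilon_0>0$, depending only on $K$ and $\theta$, such that the following holds for $0<\epsilon<\epsilon_0$. If a decomposable mechanism for $n$ agents is strictly incentive compatible for all $\theta$-mixed priors with gap at least $\epsilon$, then $n\ge c\ln(1/\epsilon)$.*

The mechanism may depend on $\theta$ and $\epsilon$, and it need not be bounded, continuous or anonymous. The proof uses only condition (3) for one agent. It therefore also applies when just one agent omits her prediction and all others submit both reports honestly.

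The idea is as follows. When $q_s$ and $q_x$ are close, $G_s-G_x$ must be close to a linear form $\gamma\,(T_s/\sqrt{P_{ss}}-T_x/\sqrt{P_{xx}})$ on the relevant states. With four values, comparing priors that share some posteriors forces $\gamma$ to be nearly constant. But predictions determine the rows of $P$ only up to scale, so that constant must be nearly zero.

In the rest of this section, constants depend only on $K$ and $\theta$, and *bounded* means bounded by such a constant. **We write $X=O(Y)$ if $|X|\le C^nY$ for a constant $C$.**

### Two Similar Signal Values

From now on, $P$ is a symmetric matrix with positive entries, not necessarily normalized. Its normalized rows $q_a$ determine the polynomials (2). A prior *realizes* $P$ if the matrix $(E[T_aT_b])$ is proportional to $P$. For linear forms $\phi=\sum_a\phi_aT_a$ and $\psi=\sum_a\psi_aT_a$, put $\langle\phi,\psi\rangle=\sum_{a,b}\phi_a\psi_bP_{ab}$.

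Fix an ordered pair of distinct values $(s,x)$, and call the other values *outer*. Given $\lambda\in[1/2,2]$ and $h\in(0,1]$, put

$$\Delta=G_s-G_x,\qquad u=\lambda T_s-T_x.$$

We call $P$ *thin at scale $h$* if

- its entries lie in $[1-2\kappa,1+2\kappa]$, and
- the Gram matrix of the $K$ forms $u/h$ and $(T_a)_{a\ne x}$ has eigenvalues in $[1/C_0,C_0]$.

The constant $\kappa\in(0,1/4)$ is chosen in the next proof, independently of $C_0$. The constant $C_0$ is chosen afterwards.

A thin matrix has least eigenvalue at least a constant times $h^2$. Also, $q_a-q_b=P(e_a/p_a-e_b/p_b)$, where the row sums $p_a$ are at most $2K$. So every prior realizing a thin matrix has gap at least a constant times $h^4$.

The *tangent form* of $\Delta$ at a point of the simplex is the linear form $L=\sum_aL_aT_a$ that agrees with $\Delta$ to first order at that point, within the plane $\sum_aT_a=1$.

**Lemma 1.** *Let $P$ be thin at scale $h\le C^{-n}$, for a sufficiently large constant $C$. Suppose (3) holds for all $\theta$-mixed priors realizing $P$. Then there is a linear form $\ell$ with $M:=\langle u,\ell\rangle>0$ such that, at every point of the simplex where $u=0$, the tangent form $L$ of $\Delta$ satisfies:*

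*(a) $L_a=\ell_a+O(M)$ for outer $a$;*

*(b) $L_a=\ell_a+O(M/h)$ for $a\in\{s,x\}$;*

*(c) $\langle T_s,L\rangle=O(M)$.*

*Proof.* Let $Z=\sum_{a,b}P_{ab}$. Every prior realizing $P$ has $E[\phi\psi]=\langle\phi,\psi\rangle/Z$. Fix an outer value $o$, and use the coordinates

$$\zeta=\big(u/h,\ (T_a)_{a\notin\{x,o\}}\big)\in\mathbb R^{K-1}$$

on the plane $\sum_aT_a=1$. Each of the lists $(1,\zeta)$ and $(u/h,(T_a)_{a\ne x})$ is a linear function of the other with bounded coefficients. So $P$ prescribes for $\zeta$ a bounded mean $\mu$ and a positive definite covariance matrix $A$, with $A$ and $A^{-1}$ bounded.

Put $\xi=(3A)^{-1/2}(\zeta-\mu)$. The uniform distribution on the cube $\xi\in[-1,1]^{K-1}$ has the prescribed moments. On this cube, $\zeta$ is bounded and $|T_a-E[T_a]|\le\sqrt{3K\operatorname{Var}T_a}$. As $\kappa\to0$, we have $E[T_a]\to1/K$ and $\operatorname{Var}T_a\to0$, uniformly in $P$. Choose $\kappa$ so that all $T_a\ge\theta$ on the cube.

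Let $\bar M<\infty$ be the supremum of $E[u\Delta]$ over priors on the cube that realize $P$. For each of them, (3) gives $E[T_s\Delta]>0>E[T_x\Delta]$, and so

$$0<\lambda E[T_s\Delta]<E[u\Delta]\le\bar M.\tag{5}$$

For a multi-index $\alpha$, let $\Lambda_\alpha(\xi)$ be the corresponding product of Legendre polynomials, with maximum modulus 1 on the cube. If $|\alpha|\ge3$, then $\Lambda_\alpha$ is orthogonal to all polynomials of degree at most two. Thus the densities $1\pm\Lambda_\alpha$, relative to the uniform distribution, also realize $P$. Applying (5) to both gives

$$\big|E_{\rm unif}[T_s\Delta\,\Lambda_\alpha]\big|\le\bar M\qquad(|\alpha|\ge3).$$

The polynomial $T_s\Delta$ has degree at most $n$, so its Legendre expansion has at most $K^n$ terms. For each term, $E_{\rm unif}[\Lambda_\alpha^2]\ge3^{-n}$, and the coefficients of $\Lambda_\alpha$ as a polynomial in $\zeta$ are $O(1)$. Hence all monomials of $T_s\Delta$ of degree at least three in $\zeta$ have coefficients $O(\bar M)$.

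Since $T_s$ is one of the coordinates, all monomials of $\Delta$ of degree at least two have coefficients $O(\bar M)$. Let $W$ be their sum. The remaining part $\ell=\Delta-W$ is affine on the plane, so it can be written as a linear form in $T$. Both $W$ and $\nabla_\zeta W$ are $O(\bar M)$ wherever $\zeta$ is bounded.

On the cube $u/h$ is bounded, so $E[u\Delta]=M/Z+O(h\bar M)$. Taking the supremum and using the bound on $h$ gives $0<\bar M\le2M/Z$.

A point of the simplex with $u=0$ has bounded coordinates $\zeta^0$. The tangent form there is

$$L=\ell+W(\zeta^0)+\nabla W(\zeta^0)\cdot(\zeta-\zeta^0).$$

At an outer vertex $e_a$ the vector $\zeta$ is bounded, which gives (a). At $e_s$ and $e_x$ the vector $h\zeta$ is bounded, which gives (b). On the cube $L-\Delta=O(M)$, and so (5) gives (c). $\square$

The lemma is useful because of a *locality* property of (2). On a face of the simplex, the polynomials depend only on the posteriors of the values spanning that face. For an outer value $b$, let $L^b$ be the tangent form at $e_b$, and let $z_b=L^b_b=\Delta(e_b)$. Then:

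- **(L1)** $z_b$ depends only on $q_b$.
- **(L2)** $L^b_a$ depends only on $q_a$ and $q_b$, for every $a$.
- **(L3)** The coefficients $L_s,L_x$ of the tangent form at $(e_s+\lambda e_x)/(1+\lambda)$ depend only on $\lambda$, $q_s$ and $q_x$.

Parts (a) and (c) of the lemma give, for outer $a$ and $b$,

$$L^b_a=z_a+O(M),\qquad P_{ss}L^b_s+P_{sx}L^b_x+\sum_{c\text{ outer}}P_{sc}z_c=O(M).\tag{6}$$

### Test Matrices

Let $\eta>0$ be a small constant, let $N$ be a large integer, and put $\delta=1/N$ and $g=e^{\eta\delta^2}$. Define the grids

$$\Gamma_k=\{g^j:\ j\in\mathbb Z,\ |j|\le kN^2\}\subset[e^{-k\eta},e^{k\eta}].$$

A *test matrix for $(s,x)$* has parameters $\sigma_s,\sigma_x\in\Gamma_1$ and a scale $h$, which is either $\delta$ (*coarse*) or $\delta^2$ (*fine*). With $\lambda=\sigma_x/\sigma_s$, it is a symmetric matrix such that:

- $P_{ss}=\sigma_s^2$, $P_{sx}=\sigma_s\sigma_x$ and $P_{xx}=\sigma_x^2(1+h^2)$.
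- $P_{aa}=1+\kappa$ for outer $a$, and all off-diagonal entries lie in $\Gamma_3$.
- For outer $a$, the ratios $r_a=P_{xa}/P_{sa}$ lie in $\Gamma_2$ and satisfy $|\ln(r_a/\lambda)|\le\eta h$. At most one of them differs from $\lambda$.

The matrix is *aligned* if all $r_a=\lambda$. Direct computation gives

$$\langle u,u\rangle=-\langle u,T_x\rangle=\sigma_x^2h^2,\qquad\langle u,T_s\rangle=0,\qquad\langle u,T_a\rangle=P_{sa}(\lambda-r_a)$$

for outer $a$. As $\eta\to0$, the Gram matrix of $u/h$, $T_s$ and the outer $T_a$ therefore tends uniformly to the positive definite matrix $1\oplus\big(J+\kappa\operatorname{diag}(0,1,\dots,1)\big)$, where $J$ is the all-ones matrix. We fix $\eta$ small enough that, for large $N$ and $C_0$, all test matrices are thin.

We need one more kind of matrix. Take distinct values $s,x,v$ and $\sigma_s,\sigma_x,\sigma_v\in\Gamma_1$, and put $\sigma_a=1$ for all other values. A *bridge matrix* has

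$$P_{xx}=e^\eta\sigma_x^2,\qquad P_{xv}=e^\eta\sigma_x\sigma_v,\qquad P_{vv}=e^\eta\sigma_v^2(1+\delta^2).$$

Its other off-diagonal entries are $P_{ac}=\sigma_a\sigma_c$. The entry $P_{ss}$ is either $\sigma_s^2$ or $\sigma_s^2(1+\delta^2)$, and the remaining diagonal entries are $1+\kappa$.

For the pair $(x,v)$ and $\lambda=\sigma_v/\sigma_x$, the form $u=\lambda T_x-T_v$ is orthogonal to all $T_a$ with $a\ne v$, and $\langle u,u\rangle=e^\eta\sigma_v^2\delta^2$. A form $\phi$ in those $T_a$ satisfies

$$\langle\phi,\phi\rangle\ge\Big(\sum_{a\ne v}\sigma_a\phi_a\Big)^2+(e^\eta-1)\sigma_x^2\phi_x^2+\kappa\sum_{a\notin\{s,x,v\}}\phi_a^2,$$

and the right side is uniformly positive definite. We can thus fix $C_0$ so that bridge matrices are also thin, at scale $\delta$, for the pair $(x,v)$.

### The Lower Bound

*Proof of Theorem 2.* Let $N=\lceil C_1^n\rceil$ for a sufficiently large constant $C_1$. Every prior realizing a test or bridge matrix has gap at least $c_1\delta^8$, for a constant $c_1>0$. We derive a contradiction from $\epsilon\le c_1\delta^8$. It follows that $\epsilon>c_1(2C_1^n)^{-8}$, which proves the theorem.

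Under this assumption, Lemma 1 gives a nonzero form $\ell$ for each test matrix of each ordered pair. There are finitely many such matrices. Multiply $f$ by a positive number so that **the largest $|\ell_a|$ over all test matrices and all $a$ equals 1**. For a test matrix,

$$0<M=\sum_{a\text{ outer}}\ell_aP_{sa}(\lambda-r_a)-\ell_x\sigma_x^2h^2=O(h).\tag{7}$$

We will show that every $\ell_a$ is $O(\delta)$.

*Step 1: $z_a=O(\delta^2)$ for each outer value $a$ of each test matrix.*

Suppose first that $r_a$ is not an endpoint of $\Gamma_2$. For each of $\lambda=r_ag$ and $\lambda=r_a/g$, we build a fine test matrix with the same row $a$. Choose $\sigma_s,\sigma_x\in\Gamma_1$ with $\sigma_x/\sigma_s=\lambda$, keep the entries between outer values, and set $(P_{sb},P_{xb})=(\sigma_s,\sigma_x)$ for outer $b\ne a$.

By (L1), both matrices have the original $z_a$. By Lemma 1(a) and (7), both satisfy $\ell_a=z_a+O(\delta^2)$. So (7) gives

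$$z_aP_{sa}(\lambda-r_a)\ge-O(\delta^4).$$

Here $\lambda-r_a$ takes both signs, and its modulus is at least a constant times $\delta^2$. Hence $z_a=O(\delta^2)$.

Now let $r_a=e^{2\eta}$, and write $(w,w')=(P_{sa},P_{xa})$. With $\lambda=r_a/g$, build four fine test matrices as above that differ only in

$$(P_{sa},P_{xa})\in\{w,gw\}\times\{w',w'/g\}.$$

These entries lie between $w$ and $w'$, hence in $\Gamma_3$. Since $K\ge4$, there is an outer value $b\ne a$. By (L2), $L^b_s$ depends only on the first of the two entries and $L^b_x$ only on the second.

Take the alternating sum of the second equation in (6) over the four matrices. Everything on the left cancels except the four terms $P_{sa}z_a$. Three of them are $O(\delta^2)$ by the previous case, so the fourth is too. For $r_a=e^{-2\eta}$, replace $g$ by $1/g$. This completes Step 1.

Outer coefficients now satisfy $\ell_a=z_a+O(M)=O(h)$, so (7) improves to $M=O(h^2)$. By Lemma 1 and (6), every test matrix then satisfies, for outer $a$ and $b$,

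$$\begin{gathered}\ell_a=O(\delta^2),\qquad \sigma_sL^b_s+\sigma_xL^b_x=O(\delta^2),\\ L^b_s=\ell_s+O(\delta),\qquad L^b_x=\ell_x+O(\delta).\end{gathered}\tag{8}$$

*Step 2: there are numbers $\gamma_{sx}(\sigma_s,\sigma_x)$ such that every test matrix for $(s,x)$ with parameters $\sigma_s,\sigma_x$ satisfies*

$$\sigma_s\ell_s=\gamma_{sx}(\sigma_s,\sigma_x)+O(\delta),\qquad-\sigma_x\ell_x=\gamma_{sx}(\sigma_s,\sigma_x)+O(\delta).\tag{9}$$

Fix the parameters. By (8), it suffices to show that $\ell_s$ varies by $O(\delta)$ over these matrices.

Take two coarse aligned matrices that differ only in $(P_{sa},P_{xa})$ for one outer $a$. Let this pair equal $(w,\lambda w)$ in one and $(\tilde w,\lambda\tilde w)$ in the other, with $|\ln(\tilde w/w)|\le\eta\delta$. At least one of the hybrids $(w,\lambda\tilde w)$ and $(\tilde w,\lambda w)$ has its ratio in $\Gamma_2$, and so defines a coarse test matrix.

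Let $b\ne a$ be outer. The hybrid shares rows $s,b$ with one of the two matrices and rows $x,b$ with the other. By (L2) and the second equation in (8), the two matrices have the same $L^b_s$ up to $O(\delta^2)$.

At most $6N$ such moves, all using the same $b$, take $P_{sa}$ to any other admissible value. Together they change $L^b_s$, and hence $\ell_s$, by $O(\delta)$. We do this for each outer $a$ in turn. Changing the entries between outer values preserves rows $s$ and $x$, so by (L3) and Lemma 1(b) it changes $\ell_s$ by $O(\delta)$. This covers all coarse aligned matrices.

Any test matrix can be aligned by replacing one entry: either $P_{xa}$ by $\lambda P_{sa}$, or $P_{sa}$ by $P_{xa}/\lambda$. These two candidates can leave $\Gamma_3$ only at opposite ends. Their ratio $\lambda^2/r_a$ lies in $\Gamma_6$, so at least one of them stays in $\Gamma_3$. For outer $b\ne a$, the replacement preserves rows $s,b$ or rows $x,b$. Passing next from the fine scale to the coarse one changes only $P_{xx}$, and preserves rows $s,b$. By (L2) and (8), each operation changes $\ell_s$ by $O(\delta)$. This proves (9).

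*Step 3: each $\gamma_{sx}$ is constant up to $O(\delta)$.*

Take four distinct values $s,x,v,b$ and $\sigma_s,\sigma_x,\sigma_v\in\Gamma_1$, and put $\sigma_a=1$ otherwise. For an ordered pair of distinct values $a,c\in\{s,x,v\}$, let $P^{ac}$ be the coarse test matrix for $(a,c)$ with parameters $\sigma_a,\sigma_c$ that agrees with $\sigma\sigma^{\mathsf T}$ off the diagonal. Let $P^*$ be the bridge matrix with $P^*_{ss}=\sigma_s^2$. The matrices $P^{sx}$, $P^{sv}$ and $P^*$ have the same rows $s$ and $b$.

Apply Lemma 1 to $P^*$ and the pair $(x,v)$. This gives a form $\ell^*$ with $M^*=-\ell^*_ve^\eta\sigma_v^2\delta^2$. Rows $x$ and $v$ of $e^{-\eta}P^*$ are those of a coarse aligned test matrix for $(x,v)$. Let $\ell$ be the form of that matrix. By (L3) and Lemma 1(b),

$$\ell^*_a=\ell_a+O(\delta)+O(\delta|\ell^*_v|)\qquad(a\in\{x,v\}).$$

For large $C_1$, this gives $\ell^*_v=O(1)$ and $M^*=O(\delta^2)$. By (8) and Lemma 1(b), the tangent form for $P^*$ therefore satisfies $\sigma_xL^b_x+\sigma_vL^b_v=O(\delta)$.

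Every outer row of $P^*$ except row $s$ is also a row of $P^{xv}$, so its value $z_a$ is $O(\delta^2)$ by Step 1. Equation (6) for $P^*$ and the pair $(x,v)$ now gives $z_s=O(\delta)$, and then $L^b_s=O(\delta)$.

On the edge between $e_s$ and $e_b$, the three matrices give the same polynomials (2). We also have

$$G_s-G_v=(G_s-G_x)+(G_x-G_v).$$

Hence the coefficients $L^b_s$ for $P^{sv}$ and $P^{sx}$ differ by the one for $P^*$, which is $O(\delta)$. By (8) and (9),

$$\gamma_{sx}(\sigma_s,\sigma_x)=\gamma_{sv}(\sigma_s,\sigma_v)+O(\delta).$$

The same argument applies to $P^{xs}$, $P^{vs}$ and the bridge matrix with $P^*_{ss}=\sigma_s^2(1+\delta^2)$, which again share rows $s$ and $b$. It gives

$$\gamma_{xs}(\sigma_x,\sigma_s)=\gamma_{vs}(\sigma_v,\sigma_s)+O(\delta).$$

Neither right side involves $\sigma_x$. Since $s$ and $x$ were arbitrary, each $\gamma_{sx}$ is independent of both arguments up to $O(\delta)$.

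*Step 4: the constant is $O(\delta)$.*

Consider two coarse test matrices for $(s,x)$. The first has $\sigma_s=\sigma_x=1$ and $P_{sa}=P_{xa}=1$ for outer $a$. The second has $\sigma_s=\sigma_x=e^\eta$ and $P_{sa}=P_{xa}=e^{2\eta}$. They have the same $\lambda$, $q_s$ and $q_x$. By (L3) and Lemma 1(b), they have the same $\ell_s$ up to $O(\delta)$, so

$$\gamma_{sx}(1,1)=e^{-\eta}\gamma_{sx}(e^\eta,e^\eta)+O(\delta).$$

Together with Step 3, this shows that all values of $\gamma_{sx}$ are $O(\delta)$. By (8) and (9), every coefficient $\ell_a$ of every test matrix is $O(\delta)$. For large $C_1$, this contradicts the normalization. $\square$

### Consequences

**Corollary 1.** *A decomposable mechanism for some fixed number of agents that is strictly incentive compatible for all fully mixed, stochastically relevant priors on $K$ values exists if and only if $K\le3$.*

*Proof.* The multi-valued RBTS covers $K=2$, and Theorem 1 covers $K=3$. For $K\ge4$, let $\epsilon\to0$ in Theorem 2. $\square$

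The impossibility also holds on the two infinite domains considered in (Radanovic and Faltings 2014). On $\mathbb R$, likelihoods and predictions are densities, which are not required to be continuous.

**Corollary 2.** *Let $\Sigma=\mathbb N_0$ or $\Sigma=\mathbb R$, and fix $n$. No decomposable mechanism with finite expected scores is strictly incentive compatible for all fully mixed, stochastically relevant priors on $\Sigma$.*

*Proof.* Identify $\Sigma$ with $\{1,2,3,4\}\times\Sigma$ by a measure-preserving bijection. Fix a fully mixed, stochastically relevant prior on the second factor, with posteriors $q'_\omega$. For example, take two equally likely states with distinct Poisson likelihoods, or with Gaussian likelihoods of equal variance and distinct means. Its independent product with any four-valued prior of our setting is fully mixed and stochastically relevant, with posteriors $q_a\otimes q'_\omega$.

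Suppose $f$ is the information score of such a mechanism. Fix a point $\omega_0$ of the second factor, and put

$$\tilde f\big(a;(a_j,\mathbf y_j)_j\big)=E\Big[f\big((a,\omega_0);((a_j,\omega_j),\mathbf y_j\otimes q'_{\omega_j})_j\big)\,\Big|\,\omega_i=\omega_0\Big].$$

This is finite whenever the peers' reports are honest for some four-valued prior. We set $\tilde f=0$ on all other profiles. Then $\tilde f$ satisfies (3) for every four-valued prior, contrary to Corollary 1. $\square$

## Conclusion

In the BTS setting, a mechanism for a fixed population that is strictly incentive compatible for all priors must couple an agent's two reports exactly when the signal has at least four values. With three values, Bayesian updating gives enough structure to repair the multi-valued RBTS. With four or more values and likelihoods bounded below, scoring the reports separately raises the required population from two to $\Theta(\log(1/\epsilon))$.

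Two questions remain for ternary signals. We do not know whether fewer than four agents suffice, or whether payments can be bounded uniformly over all priors. We have also considered only the honest equilibrium, and have not compared its payments with those of other equilibria.
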